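# The Threshold for Exact Pairwise Ranking under Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a uniformly random ranking of $n$ items from noisy pairwise comparisons. The comparison probabilities form an arbitrary known strongly stochastically transitive (SST) matrix with entries bounded away from 0 and 1. Let $B_k$ be the Bhattacharyya distance between the laws of the data before and after ranks $k$ and $k+1$ are exchanged. We prove that exact ranking is achievable if and only if $\sum_k e^{-B_k}/\sqrt{1+B_k}\to0$. This closes the gap between the bounds of He (2021) and determines the second-order term of the threshold. When $\min_kB_k=\Omega(\log n)$, a polynomial-time algorithm reaches the threshold with $1+\varepsilon$ times as many comparisons, for any fixed $\varepsilon>0$.

## 1 Introduction

Suppose that $n$ players meet over $m$ rounds, and that each pair plays in each round with probability $p$. The player of rank $i$ beats the player of rank $j$ with probability $M_{ij}$. We ask when the outcomes determine the whole ranking with probability tending to one.

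He (2021) studied this question for known $M$ and a uniform prior, through the smallest squared distance between two rows of $M$. That paper states impossibility below $4\log n/(K_0mp)$ and achievability above $K_0\log n/(4mp)$, where $K_0=1/\max M_{ij}+1/\min M_{ij}$. The bounds meet only when all entries tend to $1/2$. The guarantee for its efficient algorithm can require order $n$ times more comparisons than necessary.

This work makes two contributions. The first is a necessary and sufficient condition for each individual SST matrix, with no link function, smoothness or spacing assumption. The difficulty is that ranking errors interact: two distant swaps together can be as hard to detect as one. We control these interactions by an expansion over forests. The second contribution is a polynomial-time algorithm that attains the leading constant of the threshold.

**Organization:** Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 establishes the threshold, and Section 5 presents the algorithm. Sections 6 and 7 give open problems and conclude. Two proofs are deferred to the appendices.

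## 2 Related Work

Shah and Wainwright (2018) showed that counting wins is minimax optimal up to constants over matrices with separated row sums. This worst-case statement does not locate the threshold of a given matrix.

The closest result to ours is that of Chen, Gao and Zhang (2022). For the Bradley–Terry–Luce model with roughly evenly spaced skills, they express the optimal Kendall's tau risk at high signal as a sum over adjacent pairs, with exponents sharp up to a factor $1+o(1)$. Their efficient algorithm need not know the skills, and they allow probabilities near 0. We assume that $M$ is known and non-vanishing. In that setting we treat every SST matrix, and our criterion has no slack in the exponent. It is a ranking analogue of the exact recovery criterion of Mossel, Neeman and Sly (2016) for planted bisection.

For noisy sorting, Braverman and Mossel (2008) compute the maximum likelihood order in polynomial time. Mao, Weed and Rigollet (2018) give a multistage method that is optimal up to logarithmic factors. Mao, Pananjady and Wainwright (2018) compare rows of a bi-isotonic matrix through sums over blocks of approximately sorted columns.

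From the last two works we take the ideas of fresh batches and of certifying comparisons by such sums. Ending with a local likelihood step is familiar from community detection (Gao, Ma, Zhang and Zhou, 2017). Our tree bound follows the pattern of Kotecký and Preiss (1986).

## 3 Problem Formulations

### 3.1 Model Specification

**Assumption.** For a fixed $\gamma>0$, the matrix $M\in[\gamma,1-\gamma]^{n\times n}$ satisfies $M_{ij}+M_{ji}=1$ and $M_{ij}\ge M_{i+1,j}$.

This includes the non-vanishing models $M_{ij}=F(w_i-w_j)$ of He (2021). A permutation $\pi^*$ is drawn uniformly. Independently in each of $m$ rounds, each pair $\{i,j\}$ is compared with probability $p$, and $i$ then wins with probability $M_{\pi^*(i),\pi^*(j)}$. The parameters $M,m,p$ are known and may depend on $n$.

**Definition.** Exact ranking is *achievable* if some estimator satisfies $\mathbf P(\hat\pi=\pi^*)\to1$.

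Put $\nu=mp$ and
$$d(x,y)=-m\log\Big(1-p+p\sqrt{xy}+p\sqrt{(1-x)(1-y)}\Big),\qquad B(\sigma)=\sum_{i<j}d(M_{ij},M_{\sigma i,\sigma j}).$$
Let $\tau_k$ exchange $k$ and $k+1$, and define
$$B_k=B(\tau_k)=d(M_{k,k+1},M_{k+1,k})+2\sum_{j\ne k,k+1}d(M_{kj},M_{k+1,j}),\qquad \Lambda=\sum_{k=1}^{n-1}\frac{e^{-B_k}}{\sqrt{1+B_k}}.$$

Write $B_{\min}=\min_kB_k$, let $M_k$ be the $k$-th row, and put $\Delta_k=M_k-M_{k+1}\ge0$. Unmarked norms are Euclidean. Constants $c,C$ depend only on $\gamma$ unless stated otherwise. We have
$$d(x,y)\asymp\nu(x-y)^2,\qquad B_k\asymp\nu\|\Delta_k\|^2.\tag{1}$$

In proofs we name items by their true ranks, so that $\pi^*=\mathrm{id}$. Let $W_{ij}$ count the wins of $i$ over $j$, and put $\ell_{ij}(x)=W_{ij}\log x+W_{ji}\log(1-x)$. The log-likelihood ratio of $\sigma$ against the truth is
$$\xi(\sigma)=\sum_{i<j}\big[\ell_{ij}(M_{\sigma i,\sigma j})-\ell_{ij}(M_{ij})\big],\qquad\text{and}\qquad \mathbb E e^{\xi(\sigma)/2}=e^{-B(\sigma)}.$$
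The MAP estimator maximizes $\xi$ and has the least error probability.

### 3.2 Preliminaries

*Cut* $k$ lies between $k$ and $k+1$. Put $N_k(\sigma)=|\sigma([k])\setminus[k]|$. The cut is *active* if $N_k(\sigma)>0$, and $S(\sigma)$ denotes the set of active cuts. The *size* of $\sigma$ is
$$|\sigma|=\sum_kN_k(\sigma)=\tfrac12\sum_i|\sigma i-i|.$$
At most $64^s$ permutations of size $s$ have a given active set. Indeed, the displacements form an integer vector of $\ell_1$ norm $2s$ on at most $2s$ given coordinates.

A *piece* is a permutation $\alpha$ whose active set is a nonempty interval $[a,b-1]$. Its *span* is $I_\alpha=[a,b]$. Every permutation factors uniquely into pieces with disjoint spans.

Write $\sigma'\preceq\sigma$ if $\sigma'$ is obtained from $\sigma$ by repeatedly exchanging the values of an inverted pair. This is the Bruhat order, and $\mathrm{id}$ is its minimum. By the subword property (Björner and Brenti, 2005, Theorem 2.2.2), $\tau_k\preceq\sigma$ whenever $\tau_k$ occurs in a reduced word for $\sigma$. This is the case for every $k\in S(\sigma)$.

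For permutations $\sigma$ of $I\subseteq[n]$ and $\rho$ of $J\subseteq[n]$, let
$$D_{IJ}(\sigma,\rho)=\sum_{i\in I,\,j\in J}d(M_{ij},M_{\sigma i,\rho j}).$$

**Lemma 1 (Rearrangement).** *$D_{IJ}$ is nondecreasing in each argument for $\preceq$. Moreover, for some $c_0=c_0(\gamma)>0$,*
$$B(\sigma)\ge\max_{k\in S(\sigma)}B_k,\qquad B(\sigma)\ge c_0\sum_kN_k(\sigma)B_k.\tag{2}$$

*Proof.* We have $d(\sin^2s,\sin^2t)=-m\log(1-p+p\cos(s-t))$, which is convex in $s-t\in(-\pi/2,\pi/2)$. Hence
$$d(x,y)+d(x',y')\le d(x,y')+d(x',y)\qquad(x\ge x',\ y\ge y').$$
Apply this column by column, or row by row, to an inverted pair. This proves monotonicity. Since $B(\sigma)=\frac12D_{[n][n]}(\sigma,\sigma)$, the first bound follows.

The display also gives $d(x,z)\ge d(x,y)+d(y,z)$ for $x\ge y\ge z$. As $2N_k(\sigma)$ items cross cut $k$,
$$B(\sigma)\ge\tfrac12D_{[n][n]}(\sigma,\mathrm{id})\ge\sum_kN_k(\sigma)\sum_jd(M_{kj},M_{k+1,j}).$$
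Now use (1). ∎

**Lemma 2 (Two-point errors).** *For all $\sigma$ and $k$,*
$$\mathbf P(\xi(\sigma)\ge-1)\le\frac{Ce^{-B(\sigma)}}{\sqrt{1+B(\sigma)}},\qquad q_k:=\mathbf P(\xi(\tau_k)>0)+\tfrac12\mathbf P(\xi(\tau_k)=0)\ge\frac{ce^{-B_k}}{\sqrt{1+B_k}}.$$

*Proof.* Abbreviate $B=B(\sigma)$ and $\xi=\xi(\sigma)$, and let $d\mathbf Q=e^{B+\xi/2}d\mathbf P$. Under $\mathbf Q$, $\xi$ is a sum of independent bounded terms, one for each pair and round. Each outcome of a comparison has $\mathbf Q$-probability of order $p$. A term comparing parameters $x$ and $y$ therefore has variance of order $p(x-y)^2$, and $\operatorname{Var}_{\mathbf Q}\xi\asymp B$.

By the Berry–Esseen theorem, for $B\ge1$ the distribution function of $\xi$ under $\mathbf Q$ is within $C/\sqrt B$ of the matching normal one. Each unit interval thus has mass at most $C/\sqrt B$. Summing $e^{-B}\mathbb E_{\mathbf Q}[e^{-\xi/2};\,\xi\ge-1]$ over unit intervals gives the first bound, which is trivial for $B<1$.

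For $\sigma=\tau_k$, exchanging the two labels preserves $\mathbf Q$ and negates $\xi$, so $\mathbb E_{\mathbf Q}\xi=0$. For a large constant $A$ and all large $B$, Berry–Esseen gives $\mathbf Q(0<\xi\le A)\ge c/\sqrt B$. This yields the second bound for large $B$. For bounded $B$, note that $q_k$ is the Bayes error for testing $\mathrm{id}$ against $\tau_k$, which is at least $e^{-2B}/4$ by Cauchy–Schwarz. ∎

## 4 Fundamental Limits of Ranking

**Theorem 1.** *Exact ranking is achievable if and only if $\Lambda\to0$. If $\Lambda\to\infty$, every estimator succeeds with probability $o(1)$.*

This follows from Theorems 2 and 3, since $\Lambda\to0$ forces $B_{\min}\to\infty$. Both theorems hold for all $n,m,p$.

### 4.1 Information Theoretic Lower Bound

**Theorem 2 (Impossibility).** *Every estimator satisfies $\mathbf P(\hat\pi=\pi^*)\le e^{-c\Lambda}$.*

We use a case of the inequality of Finner (1992). If events $E_k$ are determined by independent variables, and each variable is used by at most four events, then $\mathbf P(\bigcap_k E_k)\le\prod_k\mathbf P(E_k)^{1/4}$.

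*Proof.* Draw independent uniform variables $U_i$, and let the MAP estimator break ties by minimizing $\sum_iU_i\sigma(i)$. This rule is optimal and does not depend on the labelling. It succeeds only if, for every $k$,
$$\xi(\tau_k)<0,\qquad\text{or}\qquad \xi(\tau_k)=0\ \text{ and }\ U_k>U_{k+1}.$$
The $k$-th event has probability $1-q_k$. The data of one pair enter at most four of these events, and each $U_i$ enters at most two. The success probability is therefore at most $\exp(-\sum_k q_k/4)$. Apply Lemma 2. ∎

### 4.2 Information Theoretic Upper Bound

**Theorem 3 (Achievability).** *The MAP estimator satisfies*
$$\mathbf P(\hat\pi\ne\pi^*)\le C\min\Big\{\sum_ke^{-B_k},\ \ \Lambda+e^{-\sqrt{B_{\min}}}\Big\}.$$

The main tool is the following lemma, proved in Appendix A.

**Lemma 3 (Forest expansion).** *Let $B_{\min}\ge20/c_0$, and put $x_\alpha=e^{11|\alpha|-B(\alpha)}$ for each piece $\alpha$. There are a total order on pieces and numbers $y_{\beta\alpha}\ge0$ such that the following hold for every set $A$ of cuts.*

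*(a) For every $\sigma$, with $\alpha$ and $\beta$ ranging over its pieces,*
$$e^{|\sigma|-B(\sigma)}\le\prod_\alpha\Big(x_\alpha+\sum_{\beta<\alpha}y_{\beta\alpha}\Big).$$

*(b) For every piece $\beta$, $\sum_{\alpha>\beta}y_{\beta\alpha}e^{|\alpha|}\le|\beta|$. Also $\sum_{\alpha:\,S(\alpha)\subseteq A}x_\alpha e^{|\alpha|}\le C\sum_{k\in A}e^{-B_k}$.*

*(c) $\sum_{\sigma:\,S(\sigma)\subseteq A}e^{|\sigma|-B(\sigma)}\le\exp\big(C\sum_{k\in A}e^{-B_k}\big)$.*

*Proof of Theorem 3.* By enlarging $C$, we may assume that $\Lambda\le1$ and that $B_{\min}$ exceeds a large constant. Then $\nu\ge1$, because $(n-1)B_{\min}\le C\nu\sum_k\|\Delta_k\|_1\le C\nu n$.

By (c), the error probability is at most $\sum_{\sigma\ne\mathrm{id}}e^{-B(\sigma)}\le\exp(C\sum_ke^{-B_k})-1$. This proves the first bound.

For the second, take $b\in\{2^iB_{\min}:i\ge0\}$. We bound the probability that some maximizer $\sigma\ne\mathrm{id}$ has $\max_{k\in S(\sigma)}B_k\in[b,2b)$. Let $A=\{k:B_k<2b\}$. Since $\Lambda\le1$,
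$$\sum_{k\in A}e^{-B_k}\le\sqrt{1+2b},\qquad \#\{k:B_k\le x\}\le e^x\sqrt{1+x}.\tag{3}$$

*Step 1: the maximizer is small.* By (c) and (3), outside an event of probability $\exp(C\sqrt b-b^{3/4})\le e^{-\sqrt b}$, every such $\sigma$ has $|\sigma|\le b^{3/4}$.

*Step 2: reduction to a connected error.* At most $e^{3b}$ items are endpoints of cuts in $A$. By Bernstein's inequality, with probability at least $1-e^{-b}$, all pairs of these items satisfy $|W_{ij}-\nu M_{ij}|\le Cb\sqrt\nu$. For these pairs,
$$|\ell_{ij}'(x)|\le Cb^2\sqrt\nu\quad\text{whenever } x\in[\gamma,1-\gamma]\text{ and }|x-M_{ij}|\le b^2/\sqrt\nu.\tag{4}$$
By (1), $\|\Delta_k\|^2\le Cb/\nu$ for $k\in A$. Hence $M_{\sigma i,j}$, $M_{i,\sigma j}$ and $M_{\sigma i,\sigma j}$ all lie in the range covered by (4).

Say that $k$ *sees* $l$ if $\Delta_k(j)>b^{-6}/\sqrt\nu$ for some $j$ with $|j-l|\le b$. Join $k,l\in A$ if $|k-l|=1$ or if each sees the other. This deterministic graph has degree at most $Cb^{14}$.

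Write $\sigma=\sigma'\sigma''$, where $\sigma'$ collects the pieces in one connected component of $S(\sigma)$ that contains a cut with $B_k\ge b$. Take a piece $\alpha$ of $\sigma'$ and a piece $\beta$ of $\sigma''$. Their spans have length at most $b$, and no edge joins their cuts. After possibly exchanging their roles, we therefore have $\Delta_k(j)\le b^{-6}/\sqrt\nu$ for all $k\in S(\alpha)$ and $j\in I_\beta$. For $i\in I_\alpha$ and $j\in I_\beta$, (4) gives
$$\big|\ell_{ij}(M_{\sigma i,\sigma j})-\ell_{ij}(M_{i,\sigma j})-\ell_{ij}(M_{\sigma i,j})+\ell_{ij}(M_{ij})\big|\le Cb^{-3}.$$
There are at most $4b^{3/2}$ such pairs in total, so $|\xi(\sigma)-\xi(\sigma')-\xi(\sigma'')|\le1$. Since $\sigma$ is a maximizer, $\xi(\sigma')\ge-1$. Also $B(\sigma')\ge b$ by (2).

*Step 3: summing over connected errors.* Encode a connected set by a depth-first walk. This shows that at most $b^{Cs}$ permutations of size $s$ have a connected active set containing a given cut. We sum the first bound of Lemma 2 over three classes of $\sigma'$. Put $s_0=20/c_0$ and $A'=\{k:b/2\le B_k<2b\}$.

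- Suppose that $\sigma'$ has an active cut with $B_k<b/2$. By (3) and Step 1, these permutations contribute at most $Ce^{b/2}\sqrt b\,b^{Cb^{3/4}}e^{-b}\le e^{-b/3}$.
- Suppose that $S(\sigma')\subseteq A'$ and $|\sigma'|>s_0$. By (2), the contribution is at most $Ce^{3b}\sum_{s>s_0}b^{Cs}e^{-c_0sb/2}\le e^{-b}$.
- Suppose that $S(\sigma')\subseteq A'$ and $|\sigma'|\le s_0$. List its pieces in order and apply (a). Given the first piece, each later piece has at most $b^C$ possibilities, each with $x_\alpha\le Ce^{-b/2}$. Given all earlier pieces, (b) shows that its factor sums to at most $Cb^Ce^{-b/2}+s_0\le C$. Summing over the first piece by (b) gives $\sum e^{-B(\sigma')}\le C\sum_{k\in A'}e^{-B_k}$. The contribution is thus at most $Cb^{-1/2}\sum_{k\in A'}e^{-B_k}$.

The probability at level $b$ is therefore at most
$$Ce^{-\sqrt b}+C\sum_{k\in A'}\frac{e^{-B_k}}{\sqrt{1+B_k}}.$$
Each cut lies in $A'$ for at most two values of $b$. Summing over $b$ completes the proof. ∎

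**Discussion:** If $B_k=B+O(1)$ uniformly in $k$, Theorem 1 says that exact ranking is achievable if and only if
$$B-\log n+\tfrac12\log\log n\to\infty.$$
An example is noisy sorting, where $M_{ij}=\frac12+\lambda$ for $i<j$ and $B=-m\log(1-p+p\sqrt{1-4\lambda^2})$.

If all entries tend to $1/2$, then $B_k=(1+o(1))mp\|\Delta_k\|^2$. For equally hard adjacent pairs this recovers the constant of He (2021). A small minimum row distance alone does not imply impossibility, contrary to the statement there. If one cut has $B_k=\log\log n$ and all others have $B_k\ge2\log n$, then $\Lambda\to0$.

## 5 Efficient Algorithm

**Theorem 4.** *Fix $\delta,\varepsilon\in(0,1)$. There is an algorithm using $O_{\gamma,\delta,\varepsilon}(mn^2+n^3\log n)$ arithmetic operations such that, uniformly over models with $B_{\min}\ge\delta\log n$,*
$$\mathbf P(\hat\pi\ne\pi^*)\le\sum_ke^{-(1-\varepsilon)B_k}+o(1).$$

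The algorithm has three phases, which use disjoint sets of rounds. Appendix B specifies and analyses them.

1. **Coarse localization.** Weighted row sums locate every item within $O(\exp((\log n)^{2/3}))$ ranks, using $o(m)$ rounds.
2. **Halving.** The uncertainty is halved repeatedly, while a sparse set of misplaced items is tolerated. This ends with a ranking whose errors are short and rare. The first two phases together use at most $\varepsilon m/4$ rounds.
3. **Local likelihood.** Each cut is decided from the remaining rounds. The likelihood is maximized jointly over the items near the cut and the few opponents that individually carry much of its signal.

**Discussion:** Each $B_k$ is proportional to $m$. Suppose that exact ranking is achievable from $m$ rounds and that $B_{\min}\ge\delta\log n$. Theorems 1 and 4 then show that it is achievable in polynomial time from $\lceil(1+\varepsilon)m\rceil$ rounds, for any fixed $\varepsilon>0$.

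For noisy sorting with fixed $\lambda$, Theorem 4 needs $mp$ of order $\log n$. The counting guarantees of Shah and Wainwright (2018) and He (2021) need order $n\log n$, although counting does not use $M$.

## 6 Future Work

Theorem 4 assumes $B_{\min}\ge\delta\log n$ and loses a factor $1+\varepsilon$. We do not know whether a polynomial-time algorithm succeeds whenever $\Lambda\to0$. Our results also leave open the cost of not knowing $M$, and the criterion when entries approach 0 or 1.

## 7 Conclusion

For a known non-vanishing SST matrix, exact ranking is possible precisely when the error probabilities of the $n-1$ adjacent two-point tests have a vanishing sum. When every adjacent pair carries logarithmic information, this threshold is attained to first order in polynomial time.

## Appendix A: Proof of Lemma 3

For a piece $\alpha$ and $j\notin I_\alpha$, put $a_\alpha(j)=\sum_{i\in I_\alpha}d(M_{ij},M_{\alpha i,j})$. Then $\sum_ja_\alpha(j)\le B(\alpha)$. For pieces with disjoint spans, define
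$$\omega(\alpha,\beta)=\min\Big\{\sum_{j\in I_\beta}a_\alpha(j),\ \sum_{j\in I_\alpha}a_\beta(j)\Big\},$$
and set $\omega=0$ otherwise. The two sums equal $D_{I_\alpha I_\beta}(\alpha,\mathrm{id})$ and $D_{I_\alpha I_\beta}(\mathrm{id},\beta)$. By Lemma 1, $D_{I_\alpha I_\beta}(\alpha,\beta)$ is at least their maximum. Hence, over the pieces of any $\sigma$,
$$B(\sigma)\ge\sum_\alpha B(\alpha)-\sum_{\{\alpha,\beta\}}\omega(\alpha,\beta),\qquad\sum_\beta\omega(\alpha,\beta)\le B(\alpha).\tag{5}$$

Put $\epsilon_\alpha=20|\alpha|/B(\alpha)$, which is at most 1 by (2). Order all pieces by decreasing $\epsilon_\alpha$, breaking ties arbitrarily, and set
$$y_{\beta\alpha}=e^{-9|\alpha|}\omega(\alpha,\beta)/B(\alpha).$$

*(a)* Let $u_\alpha=\sum_{\beta<\alpha}\omega(\alpha,\beta)\in[0,B(\alpha)]$, where the sum is over pieces of $\sigma$. By the ordering and (5),
$$\sum_\alpha\epsilon_\alpha u_\alpha\le\sum_{\{\alpha,\beta\}}\frac{\epsilon_\alpha+\epsilon_\beta}2\,\omega(\alpha,\beta)\le10|\sigma|.$$
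Therefore
$$B(\sigma)\ge10|\sigma|+\sum_\alpha(1-\epsilon_\alpha)(B(\alpha)-u_\alpha).$$
By convexity, $e^{-(1-\epsilon)(B-u)}\le e^{-(1-\epsilon)B}+u/B$ for $0\le u\le B$. This proves (a).

*(b)* At most $(s+1)^264^s\le e^{6s}$ pieces of size $s$ have a given point $j$ in their span. Thus
$$\sum_{\alpha:\,j\in I_\alpha}e^{-8|\alpha|}\le1.\tag{6}$$
For $\alpha>\beta$ we have $B(\alpha)\ge B(\alpha)/|\alpha|\ge B(\beta)/|\beta|$. Hence
$$\sum_{\alpha>\beta}y_{\beta\alpha}e^{|\alpha|}\le\frac{|\beta|}{B(\beta)}\sum_ja_\beta(j)\sum_{\alpha:\,j\in I_\alpha}e^{-8|\alpha|}\le|\beta|.$$

Next, let $k$ minimize $B_k$ over $S(\alpha)$. By (2) and $B_k\ge20/c_0$,
$$B(\alpha)\ge B_k\max(1,c_0|\alpha|)\ge B_k+20|\alpha|-20/c_0.$$
So $x_\alpha e^{|\alpha|}\le Ce^{-B_k}e^{-8|\alpha|}$, and (6) gives the second claim.

*(c)* Expand the product in (a). Each term is a rooted forest on the pieces of $\sigma$, with every parent preceding its children. A root $\alpha$ has weight $x_\alpha$, and an edge from parent $\beta$ to child $\alpha$ has weight $y_{\beta\alpha}$. The vertex set of the forest determines $\sigma$.

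Let $T(\beta)$ be the sum, over trees rooted at $\beta$, of the product of their edge weights. Then
$$T(\beta)\le\prod_{\alpha>\beta}\big(1+y_{\beta\alpha}T(\alpha)\big).$$
Backward induction and (b) give $T(\beta)\le e^{|\beta|}$. The sum over forests is at most $\prod_{S(\alpha)\subseteq A}(1+x_\alpha T(\alpha))$, and (b) finishes the proof. ∎

## Appendix B: Proof of Theorem 4

Constants may now depend on $\gamma$ and $\delta$, and $n$ is large. Put $L=\log n$ and $\theta=\sqrt{L/\nu}$. An interval $I=[a,b]\subseteq[n]$ has *length* $b-a$, and we write $v^I=M_a-M_b$. Since the $\Delta_k$ are nonnegative, (1) gives
$$\|v^I\|^2\ge\sum_{a\le k<b}\|\Delta_k\|^2\ge c\theta^2(b-a).\tag{7}$$
Taking $I=[n]$ shows that $\theta\le C$, and so $m\ge\nu\ge cL$.

### B.1 Batches and certificates

For $1\le\kappa\le L^{3/4}$, a *$\kappa$-batch* consists of two fresh groups of $m'=\lceil m/\kappa\rceil$ rounds. It uses at most $3m/\kappa$ rounds. For each pair, assign one group to each of its two items. From the group assigned to $i$, form
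$$Y_{ij}=\frac12+\frac{\text{wins of $i$ against $j$}-\text{losses of $i$ against $j$}}{2pm'},\qquad Y_{ii}=\frac12.$$
The entries of $Y$ are independent, and $\mathbb EY=M$.

A *test* is a nonnegative unit vector $u$ determined by earlier batches. The vectors given below are normalized before use, and zero vectors are discarded. Bernstein's inequality and $\theta\le C$ give
$$\mathbf P\big(|\langle Y_i-M_i,u\rangle|\ge x\theta\big)\le2n^{-c\min(x,x^2)/\kappa}.\tag{8}$$
We use $O(L)$ batches, with at most $3n$ tests each. For a large constant $C_1$, all these deviations are below $C_1\kappa\theta$ with probability $1-o(1)$. We argue on this event, without conditioning on it.

*Certify* $i\prec i'$ if some test gives $\langle Y_i-Y_{i'},u\rangle>2C_1\kappa\theta$. Since $\langle M_i,u\rangle$ is nonincreasing in $i$, all certificates are correct.

Call $I=[a,b]$ *resolved* if $i\prec i'$ has been certified for all $i\le a$ and $i'\ge b$. The *signal* of a test for $I$ is $\langle v^I,u\rangle$. A signal of at least $4C_1\kappa\theta$ resolves $I$.

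The *window* of item $j$ is
$$K_j=\big[\,1+\#\{i:i\prec j\},\ n-\#\{i:j\prec i\}\,\big].$$
It contains $j$. It lies in $[j-h,j+h]$ if all intervals of length $h$ containing $j$ are resolved.

### B.2 Coarse localization

Suppose that all windows have length at most an integer $w>w_*:=\exp(L^{2/3})$. Initially $w=n$. We show how to reduce this bound to $w^{3/4}$.

For $0\le t\le T=\lceil5L^{1/3}\rceil$, let $h_t=3\lceil w^{2/3}\rceil\lceil L^3\rceil^t$. Then $2h_T\le w^{3/4}$. Step $t$ uses an $L^{3/4}$-batch, in which a signal of $L\theta$ resolves an interval.

For each $I$ of length $h_t$, let $f^I=v^{I'}$, where $I'$ is the middle third of $I$. Step $t$ uses the tests
$$u_j=\sum_{l:\ \operatorname{dist}(l,K_j)\le w}v^I_l,\qquad u'_j=\mathbf 1\{K_j\text{ has length}\le2h_{t-1}\}\max_{l\in K_j}f^I_l,$$
the second only when $t\ge1$. Let $U_t$ be the union of the intervals of length $h_t$ that remain unresolved after step $t$. Each test gives a necessary condition for being unresolved.

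Put $\Gamma(v)=\sum_{|j-l|\le w}v_jv_l$, so that $\langle v^I,u\rangle\ge\Gamma(v^I)$. Split $[n]$ into blocks of $w$ consecutive indices. Each $u_j$ is at most the sum of five neighbouring block sums of $v^I$, whence $\|u\|^2\le25w\Gamma(v^I)$. An unresolved $I$ therefore satisfies
$$\Gamma(v^I)\le25wL^2\theta^2.\tag{9}$$

Similarly, $\|u'\|^2\le5h_{t-1}\|f^I\|^2$ and $\langle v^I,u'\rangle\ge\sum_{j\notin U_{t-1}}(f^I_j)^2$. If this last sum were at least $\|f^I\|^2/2$, then (7) would give a signal of at least $cL^{3/2}\theta$. For $t\ge1$, an unresolved $I$ therefore also satisfies
$$\sum_{j\in U_{t-1}}(f^I_j)^2\ge c\theta^2h_t.\tag{10}$$

We now show that few intervals can satisfy both conditions. Write $I=[a,b]$ and $I'=[a',b']$. Let $J$ have length $h_{t-1}$, and take $j,l\in J$. We use that $M$ is monotone in both indices. If $l\ge j$ and $i\in[b',b]$, then
$$f^I_j\le(M_{al}-M_{il})+(M_{il}-M_{ij})\le v^I_l+v^J_i.$$
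If $l\le j$ and $i\in[a,a']$, then
$$f^I_j\le(M_{il}-M_{bl})+(M_{ij}-M_{il})\le v^I_l+v^J_i.$$
Average over $i$, and over $l$ on the longer side of $j$ in $J$. With $s_{IJ}=\sum_{l\in J}v^I_l$, this gives
$$f^I_j\le3(s_{IJ}+s_{JI})/h_{t-1}.\tag{11}$$

Let $\mathcal I_t$ be a minimal cover of $U_t$ by intervals of length $h_t$ that are unresolved after step $t$. Each point lies in at most two of them. Hence
$$\sum_{J\in\mathcal I_{t-1}}s_{IJ}^2\le2\Gamma(v^I),\qquad\sum_{I\in\mathcal I_t}s_{JI}^2\le2\Gamma(v^J).$$
Sum (10) over $\mathcal I_t$, and apply (11) and (9):
$$c\,h_t|\mathcal I_t|\le\frac{CwL^2}{h_{t-1}}\big(|\mathcal I_t|+|\mathcal I_{t-1}|\big).$$
Since $h_th_{t-1}\ge w^{4/3}$, we get $|\mathcal I_t|\le w^{-1/4}|\mathcal I_{t-1}|$. As $w^{T/4}>n$, the set $U_T$ is empty. All windows now have length at most $w^{3/4}$.

After $O(\log L)$ repetitions, all windows have length at most $w_*$. This uses $O(mL^{1/3-3/4}\log L)=o(m)$ rounds. Sorting the items by the left endpoints of their windows gives a permutation $r$ with $|r(j)-j|\le2w_*$ for all $j$.

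### B.3 Halving

**One step.** A step has parameters $(w,h,\kappa)$ with $h\le w$. Its input is a permutation $r$ such that every interval $I$ of length at least $h$ satisfies
$$\|v^I\|_\infty\ge4C_1\kappa\theta\qquad\text{or}\qquad\sum_{j:\,|r(j)-j|>w}(v^I_j)^2\le\tfrac12\|v^I\|^2.\tag{12}$$
In the first case, a coordinate vector resolves $I$. In the second case, consider
$$u^I_j=\max_{|l-r(j)|\le w}v^I_l.$$
We have $\|u^I\|^2\le3w\|v^I\|^2$ and $\langle v^I,u^I\rangle\ge\|v^I\|^2/2$. By (7), the signal of this test is at least
$$\frac{\|v^I\|}{2\sqrt{3w}}\ge5c_2\theta\sqrt{\operatorname{length}(I)/w}\tag{13}$$
for a constant $c_2\in(0,1]$.

Put $R=\lceil(C_1\kappa/c_2)^2w\rceil$. On a fresh $\kappa$-batch, use all coordinate vectors and all $u^I$ with $I$ of length $h$ or $R$. Every interval of length $R$ is then resolved.

Next, orient every pair of items. A certified pair follows its certificate. An uncertified pair has $|i-i'|<R$. For such a pair, consider the *grid intervals* $[1+ah,1+(a+1)h]$, with $a$ an integer, that lie within distance $R$ of $K_i\cup K_{i'}$. Among their tests, choose one maximizing $|\langle Y_i-Y_{i'},u\rangle|$ and follow its sign. Decide arbitrarily if there is no such test or the value is zero.

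The *score* of an item is the number of items oriented ahead of it. The step outputs the permutation that sorts by score.

For the analysis, put $e_0=c_2\theta\sqrt{h/w}$. Call $i$ *noisy* if $|\langle Y_i-M_i,u\rangle|>e_0$ for the test of some grid interval in $[i-3R,i+3R]$. Given the earlier batches, these events are independent. By (8), each has probability at most
$$\eta=(12R/h)\,n^{-ch/(w\kappa)}.$$
For weights $0\le\mu_j\le\mu_*$, Chernoff's bound gives
$$\mathbf P\Big(\sum_{j\text{ noisy}}\mu_j\ge x\Big)\le\Big(\frac{e\eta\sum_j\mu_j}{x}\Big)^{x/\mu_*}.\tag{14}$$

Two non-noisy items $i<i'$ are oriented correctly whenever $[i,i']$ contains a grid interval. Indeed, either that interval is resolved, or by (13) its test gives at least $3e_0$ in the correct direction. No test considered for the pair gives more than $2e_0$ in the wrong direction.

**Iteration.** Let $w$ run through the powers of two, from the first one above $2w_*$ down to a large constant $w_0$. Take
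$$h=w/16,\qquad\kappa=\min(w^{1/4},L^{3/4}).$$
Condition (12) holds initially. Since $n^{1/\kappa}$ exceeds every fixed power of $L$, we have $\kappa^2\eta\le n^{-c/\kappa}$.

By (14), each interval $[j-2R,j+2R]$ contains at most $h$ noisy items, except with probability $n^{-ch/\kappa}$. The score of $j$ is within $R$ of $j-1$ in all cases, and it is then within $3h$ if $j$ is not noisy.

Sorting can therefore invert a non-noisy $j$ only with non-noisy items within distance $6h$, or with noisy items within distance $2R$. Its new displacement is at most $7h\le w/2$. So only noisy items can enter the sum in (12) at the next step.

If an interval of length at least $h/2$ fails the first alternative at the next step, apply (14) with $\mu_j=(v^I_j)^2$ and $x=\|v^I\|^2/2$. By (7), $x/\mu_*\ge ch/\kappa^2$. The second alternative thus fails with probability at most
$$(2e\eta)^{ch/\kappa^2}\le n^{-c'h/\kappa^3}\le n^{-c''w^{1/4}}.$$
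For large $w_0$, all these failure probabilities are at most $n^{-5}$, and a union bound completes the induction.

The iteration uses at most $m(Cw_0^{-1/4}+O(L^{2/3-3/4}))$ rounds. Choose $w_0$ so that at most $\varepsilon m/8$ rounds have been used so far. From here on, constants may also depend on $\varepsilon$. The last output has all displacements at most $2R$, which is now a constant. Call it $w_1$.

**Final step.** Run one more step with parameters $(w_1,1,24/\varepsilon)$, for which (12) is automatic. From now on, $r$ denotes its output, and $R$ and "noisy" refer to this step. Here $R$ is constant and $\eta\le n^{-c_3}$ for a constant $c_3>0$.

Call cut $k$ *strong* if $\|\Delta_k\|\ge8C_1(24/\varepsilon)\sqrt{3w_1}\,\theta$, and *weak* otherwise. By (13), $[k,k+1]$ is resolved for every strong $k$. All pairs of non-noisy items are oriented correctly, as are all pairs at distance at least $R$. A cut is inactive after sorting if all pairs across it are oriented correctly. Therefore
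$$\text{every active cut of }r\text{ is weak and lies within distance }R\text{ of a noisy item.}\tag{15}$$

### B.4 Local likelihood

There remain $m_1\ge(1-\varepsilon/4)m$ rounds. We estimate the set of the best $k$ items for each $k$. If these sets are nested, we output the corresponding ranking, and otherwise any ranking. For strong $k$ we take $r^{-1}([k])$, which is correct by (15).

**The procedure.** Fix a weak $k$. Put $z=\lceil5/c_3\rceil$ and $t_0=4z(2R+1)+1$. For a small constant $\zeta>0$, define
$$g=\sum_{l\text{ weak},\ |l-k|\le t_0}\Delta_l,\qquad H=\{k,k+1\}\cup\{j:g_j>\zeta\theta\}.$$
Below, $C$ does not depend on $\zeta$. Since $\|g\|\le C\theta$, we have $|H|\le C/\zeta^2$. For $1\le t\le t_0$, let
$$I_t=[k-t,k+1+t]\cap[n],\qquad H_t=\{j\in[n]:\operatorname{dist}(j,H)\le t\}.$$
A *boundary cut* of a set is a cut with exactly one endpoint in it.

A *candidate* for radius $t$ is a permutation $\sigma=\rho\circ r$ such that:

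- $\rho$ fixes every point outside $H_t$;
- no strong cut and no boundary cut of $I_t$ is active for $\rho$.

The number of candidates is bounded. Using the remaining rounds, choose the candidate that maximizes $\sum\ell_{ij}(M_{\sigma i,\sigma j})$, where the sum is over pairs meeting $r^{-1}(I_t)$. Radius $t$ votes for $\sigma^{-1}([k])$, and we take the majority vote.

**Most radii are good.** With probability $1-O_\zeta(n^{-5})$, at most $z$ noisy items lie within distance $t_0+R+1$ of $H$, and
$$\sum_{j\notin H:\ r(j)\ne j}g_j^2\le C\zeta^2\theta^2.\tag{16}$$
Both statements follow from (14). For (16), use (15) and the weights
$$\mu_i=\sum_{j\notin H,\ |j-i|\le R+1}g_j^2,$$
with $\mu_*=(2R+3)\zeta^2\theta^2$ and $x=z\mu_*$. Condition on earlier data for which (15) and both statements hold for all weak $k$.

Call $t$ *good* if no boundary cut of $I_t$ or $H_t$ is active for $r$. At most $z(2R+1)$ active cuts are relevant, and each spoils at most two radii. Hence most radii are good.

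**Error at a good radius.** Fix a good $t$ and write $I=I_t$. Then $r$ preserves both $I$ and $H_t$. The permutation $\sigma^*$ that equals the identity on $H_t$ and equals $r$ elsewhere is a candidate, and it votes correctly.

A candidate $\sigma$ with a wrong vote restricts to a permutation of $I$ for which cut $k$ is active. Let $X$ be its objective minus that of $\sigma^*$. We bound $\mathbb Ee^{X/2}$, which factors over pairs. Put
$$F=\{j\notin H_t:r(j)\ne j\},\qquad J=[n]\setminus(I\cup F).$$
The permutation $\sigma$ preserves $I$, $J$ and $F$.

On pairs that avoid $F$, the candidate $\sigma^*$ gives the true law. These pairs contribute $\exp(-m_1E/m)$, where
$$\begin{aligned}E&=\tfrac12D_{II}(\sigma,\sigma)+D_{IJ}(\sigma,\sigma)\\&\ge\tfrac12D_{II}(\tau_k,\tau_k)+D_{IJ}(\tau_k,\mathrm{id})\\&=B_k-2\sum_{j\in F}d(M_{kj},M_{k+1,j})\ \ge\ B_k-C\zeta^2L.\end{aligned}$$
Here we used Lemma 1, then (1), $\Delta_k\le g$ and (16).

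For $j\in F$, the contribution to $X$ is $\sum_{i\in I}(W_{ij}\lambda_i+W_{ji}\lambda_i')$, where
$$\lambda_i=\log\frac{M_{\sigma i,r(j)}}{M_{i,r(j)}},\qquad\lambda_i'=\log\frac{1-M_{\sigma i,r(j)}}{1-M_{i,r(j)}}.$$
Each cycle of $\sigma$ in $I$ crosses only weak cuts. Hence $|\lambda_i|,|\lambda_i'|\le Cg_{r(j)}$, and $M_{ij}$ varies by at most $g_j$ along a cycle. Both $\lambda_i$ and $\lambda_i'$ sum to zero over each cycle. The logarithm of the factor for $j$ is therefore at most
$$m_1p\sum_{i\in I}\Big[\tfrac12M_{ij}\lambda_i+\tfrac12(1-M_{ij})\lambda_i'+C(\lambda_i^2+\lambda_i'^2)\Big]\le C\nu\big(g_jg_{r(j)}+g_{r(j)}^2\big).$$
Since $r$ permutes $F$, (16) bounds the sum over $j\in F$ by $C\zeta^2L$.

Choose $\zeta$ small in terms of $\gamma,\delta,\varepsilon$. As $B_k\ge\delta L$,
$$\mathbf P(X\ge0)\le\exp\big(-(1-\varepsilon/4)B_k+C\zeta^2L\big)\le e^{-(1-\varepsilon/2)B_k}.$$
Take a union bound over cuts, good radii and candidates. The bounded number of choices per cut is absorbed by $e^{-\varepsilon B_k/2}\le n^{-\varepsilon\delta/2}$. This gives the stated error bound.

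Finally, reading the data takes $O(mn^2)$ operations. Each of the $O(L)$ batches takes $O(n^3)$ further operations, and the last phase takes $O(n)$ per cut. ∎
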